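\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\normm}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
\right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\begin{document}
\title{A Short Convergence Proof for Distributed Stochastic Compositional Optimization over Directed Networks}
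\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We give a short, self-contained proof of the theorem of Zhao and Liu that their AB-DSCSC method converges at the rate $\cO(K^{-1/2})$ on smooth nonconvex compositional problems over directed networks. We sum the gradient tracking recursion and replace the powers of the weight matrices by their limits. This shows that all agents follow one centralized stochastic gradient sequence, to which the usual descent inequality applies. The stepsizes and network conditions are those of the original theorem. We restore a lower bound on the objective and a network factor that its statement omits, and we show that both are needed. The same two lemmas also give the strongly convex rates and the asymptotic normality of the averaged iterates.

\medskip
\noindent{\bf Key words.} compositional optimization, directed networks, push-pull method, convergence rate

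\section{Introduction}
In stochastic compositional optimization one minimizes $f(g(x))$, where both $f(z)=\E[F(z;\zeta)]$ and $g(x)=\E[G(x;\phi)]$ are known only through samples. Substituting a sample of $g(x)$ into $\nabla F$ gives a biased gradient. Wang et al.\ \cite{WFL} control this bias with a running estimate of $g(x)$. Ghadimi et al.\ \cite{GRW} and Chen et al.\ \cite{CSY} reach the rate $\cO(K^{-1/2})$ on a single timescale, the latter by adding a stochastic correction to the estimate.

Gao and Huang \cite{GH} treat the distributed problem
\begin{equation}\label{model}
\min_{x\in\mathbb{R}^d}h(x):=\frac1n\sum_{j=1}^n h_j(x),\qquad h_j:=f_j\circ g_j,
\end{equation}
on undirected networks. Here $g_j=\E[G_j(\cdot;\phi_j)]:\mathbb{R}^d\to\mathbb{R}^p$ and $f_j=\E[F_j(\cdot;\zeta_j)]:\mathbb{R}^p\to\mathbb{R}$ belong to agent $j$. For directed networks, Zhao and Liu \cite{ZL} combine the correction of \cite{CSY} with the AB/push-pull scheme \cite{XK,PSXN}. Their main result \cite[Theorem 1]{ZL} is the rate $\cO(K^{-1/2})$ for the resulting method, AB-DSCSC. The obstacle is that the noise in the gradient tracker is not a martingale difference sequence. Their proof passes through five lemmas. It uses two adapted norms, a second tracker driven by mean gradients, a coupled recursion for two consensus errors, and an estimate of the correlation between past noise and the current gradient.

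Noncompositional stochastic push-pull has since been analyzed by You and Pu \cite{YP}, and by Liang et al.\ \cite{LLY}, who sum the tracker over blocks and prove a multi-step descent inequality. Partial sums of the tracker already occur in Pu \cite{Pu}. The closest technique is that of Wang, He, Alghunaim and Yuan \cite{WHAY}. They use a Poisson identity to construct a corrected average that obeys an exact stochastic gradient recursion \cite[equation (40)]{WHAY}. For a constant stepsize, our sequence $s_k$ is the static-network case of theirs, and we do not claim it as new. The analyses in \cite{LLY,WHAY} give linear speedup without bounded gradients, which we do not address. They use several coupled error estimates, and they assume unbiased gradients, strongly connected graphs and sufficiently small stepsizes, so they do not contain the theorem of \cite{ZL}.

This paper makes two contributions.
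\begin{itemize}
\item We prove the main theorem of \cite{ZL} in three steps that do not feed back into one another: geometric series for the network, a scalar recursion for the inner function, and one descent inequality. None of the four devices of \cite{ZL} listed above is needed. Nor do we use blocks, a Poisson equation, or a splitting of the tracker into mean and noise. In particular, we never show that a gradient tracking error is small. It is enough that its partial sums are bounded.
\item We derive the other two theorems of \cite{ZL} from the same lemmas, under weaker hypotheses.
\end{itemize}

Section 2 recalls the method and its assumptions. Section 3 contains the proofs. The Appendix gives two examples concerning the statement of the main theorem.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\one$ for the all-ones vector, and $\mathcal V=\{1,\dots,n\}$. For a random vector $\xi$, let $\normm{\xi}:=(\E\|\xi\|^2)^{1/2}$. For a stack $\bx=(x_1,\dots,x_n)$ of random vectors, let $\normm{\bx}:=\max_i\normm{x_i}$. Matrices and row vectors act on stacks blockwise, $(\mathbf P\bx)_i=\sum_j\mathbf P_{ij}x_j$, and $\bv\otimes\xi:=(v_1\xi,\dots,v_n\xi)$. Minkowski's inequality gives $\normm{\mathbf P\bx}\le\|\mathbf P\|_\infty\normm{\bx}$, where $\|\mathbf P\|_\infty$ is the largest absolute row sum. The graph of a nonnegative matrix $\mathbf P$ has an edge $j\to i$ when $\mathbf P_{ij}>0$.

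\section{AB-DSCSC Method}
Algorithm \ref{alg} is the method of \cite{ZL}. The stacks $\bx_k,\by_k,\bH_k$ collect the iterates $x_{i,k}$, the trackers $y_{i,k}$ and the sampled gradients
\[
H_{i,k}:=\nabla G_i(x_{i,k};\phi_{i,k})\nabla F_i(z_{i,k};\zeta_{i,k}).
\]
Each pair $(\phi_{i,k},\zeta_{i,k})$ is a copy of $(\phi_i,\zeta_i)$, and each $\phi'_{i,k}$ is a copy of $\phi_i$. These draws are independent of one another and of the initial values.

\begin{algorithm}[h]
\caption{AB-DSCSC \cite{ZL}}\label{alg}
Take square integrable $x_{i,1},z_{i,1}$ and stepsizes $\alpha_k>0$, $\beta_k\in(0,1]$. Set $\by_1=\bH_1$. For $k=1,2,\dots$, compute in turn
\begin{align}
\bx_{k+1}&=\A(\bx_k-\alpha_k\by_k),\label{x}\\
z_{i,k+1}&=(1-\beta_k)\big(z_{i,k}-G_i(x_{i,k};\phi'_{i,k+1})\big)+G_i(x_{i,k+1};\phi'_{i,k+1})\quad(i\in\mathcal V),\label{z}\\
\by_{k+1}&=\B\by_k+\bH_{k+1}-\bH_k.\label{y}
\end{align}
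\end{algorithm}

Let $\F_k$ be generated by the initial values and all draws preceding the pairs $(\phi_{i,k},\zeta_{i,k})$, $i\in\mathcal V$. Then $\bx_k$, $z_{i,k}$ and $\bH_1,\dots,\bH_{k-1}$ are $\F_k$-measurable. The two assumptions of \cite{ZL} are in force throughout.

\begin{ass}[Objective function]\label{ass1}\rm
There are positive constants $L_g,L_f,C_g,C_f,V_g$ such that, for all $i,x,y$:
\begin{itemize}
\item[(a)] $\nabla G_i(\cdot;\phi_i)$ is $L_g$-Lipschitz and $\nabla F_i(\cdot;\zeta_i)$ is $L_f$-Lipschitz;
\item[(b)] $\E[\nabla G_i(x;\phi_i)\nabla F_i(y;\zeta_i)]=\nabla g_i(x)\nabla f_i(y)$;
\item[(c)] $\E[\|\nabla G_i(x;\phi_i)\|^2\mid\zeta_i]\le C_g$ and $\E\|\nabla F_i(y;\zeta_i)\|^2\le C_f$;
\item[(d)] $\E\|G_i(x;\phi_i)-g_i(x)\|^2\le V_g$.
\end{itemize}
\end{ass}

By (a) and (c) we may differentiate under the expectation, so $\|\nabla g_i\|^2\le C_g$ and $\|\nabla f_i\|^2\le C_f$. Hence $\nabla h_i$ and $\nabla h$ are Lipschitz with constant $L:=C_gL_f+\sqrt{C_f}L_g$. Condition (c) also gives
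\begin{equation}\label{basic}
\normm{\bH_k}\le M:=\sqrt{C_fC_g},\qquad \E\|G_i(x;\phi_i)-G_i(x';\phi_i)\|^2\le C_g\|x-x'\|^2.
\end{equation}
For the first bound, condition on $\F_k$ and $\zeta_{i,k}$. For the second, integrate $\nabla G_i$ along the segment from $x'$ to $x$.

\begin{ass}[Weight matrices and networks]\label{ass2}\rm
The matrices $\A$ and $\B^\intercal$ are nonnegative and row stochastic, with positive diagonals. Their graphs contain spanning trees with a common root.
\end{ass}

It follows that there are nonnegative vectors $\bu,\bv$, each with sum $n$, and constants $c\ge1$, $\rho\in(0,1)$ such that $\A_\infty:=\one\bu^\intercal/n$ and $\B_\infty:=\bv\one^\intercal/n$ satisfy
\begin{equation}\label{mix}
\|\A^m-\A_\infty\|_\infty\le c\rho^m,\quad \|\B^m-\B_\infty\|_\infty\le c\rho^m\quad(m\ge0),\qquad \theta:=\frac{\bu^\intercal\bv}{n}>0.
\end{equation}
We recall Doeblin's classical argument. Let $\mathbf P$ be $\A$ or $\B^\intercal$, and let $i_0$ be the common root. Every entry of column $i_0$ of $\mathbf P^n$ is at least some $\omega>0$. For $x\in\mathbb R^n$, the nested intervals $[\min_i(\mathbf P^mx)_i,\max_i(\mathbf P^mx)_i]$ therefore shrink by a factor $1-\omega$ every $n$ steps. So $\mathbf P^m$ converges geometrically to a stochastic matrix with equal rows, whose column $i_0$ is at least $\omega$. In particular $u_{i_0}v_{i_0}>0$, and (\ref{mix}) follows.

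Note that $\bu^\intercal\A=\bu^\intercal$. We set
\[
\bar x_k:=\frac{\bu^\intercal\bx_k}{n},\qquad \bar H_k:=\frac{\one^\intercal\bH_k}{n},\qquad R:=\normm{\bx_1-\one\otimes\bar x_1},\qquad \kappa:=\frac{c}{1-\rho}.
\]

\section{Convergence analysis}
The first lemma accounts for the network. Its estimates use nothing about the gradients except $\normm{\bH_k}\le M$.

\begin{lem}\label{lem:net}
There are $\F_k$-measurable vectors $s_k$, with $s_1=\bar x_1$, such that
\begin{equation}\label{sgd}
s_{k+1}=s_k-\theta\alpha_k\bar H_k+r_k,\qquad \normm{r_k}\le\kappa M|\alpha_{k+1}-\alpha_k|.
\end{equation}
Moreover, with $c_1:=3c(n+2\kappa)/\rho$,
\begin{equation}\label{close}
\max\big\{\normm{\bx_k-\one\otimes s_k},\ \normm{\bx_{k+1}-\bx_k}\big\}\le\delta_k:=c_1\Big(\rho^kR+M\sum_{t=1}^k\rho^{k-t}\alpha_t\Big).
\end{equation}
\end{lem}
\begin{proof}
Summing (\ref{y}) and using $\by_1=\bH_1$ gives $\sum_{t\le k}\by_t=\B\sum_{t<k}\by_t+\bH_k$. Hence $\sum_{t\le k}\by_t=\sum_{t\le k}\B^{k-t}\bH_t$, and so
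\begin{equation}\label{key}
\bw_k:=\sum_{t=1}^k(\by_t-\bv\otimes\bar H_t)=\sum_{t=1}^k(\B^{k-t}-\B_\infty)\bH_t,\qquad \bw_0=0.
\end{equation}
By (\ref{basic}) and (\ref{mix}), $\normm{\bw_k}\le\kappa M$. Since $\by_k=\bv\otimes\bar H_k+\bw_k-\bw_{k-1}$, we also have $\normm{\by_k}\le(n+2\kappa)M$. Multiplying (\ref{x}) by $\bu^\intercal/n$ gives
\[
\bar x_{k+1}=\bar x_k-\theta\alpha_k\bar H_k-\alpha_k\bu^\intercal(\bw_k-\bw_{k-1})/n.
\]
Thus $s_k:=\bar x_k+\alpha_k\bu^\intercal\bw_{k-1}/n$, which is $\F_k$-measurable, satisfies (\ref{sgd}) with $r_k=(\alpha_{k+1}-\alpha_k)\bu^\intercal\bw_k/n$.

Next, unroll (\ref{x}) and use $\one\otimes\bar x_k=\A_\infty\bx_k$ to obtain
\[
\bx_k-\one\otimes s_k=(\A^{k-1}-\A_\infty)(\bx_1-\one\otimes\bar x_1)-\sum_{t=1}^{k-1}\alpha_t(\A^{k-t}-\A_\infty)\by_t-\alpha_k\A_\infty\bw_{k-1}.
\]
By (\ref{mix}) and the bounds on $\by_t$ and $\bw_{k-1}$, this has norm at most $\delta_k/3$. Finally,
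$\bx_{k+1}-\bx_k=(\A-\mathbf I)(\bx_k-\one\otimes s_k)-\alpha_k\A\by_k$ has norm at most $2\delta_k/3+\delta_k/3$.
\end{proof}

The second lemma bounds the bias of $\bar H_k$ as an estimate of $\nabla h(s_k)$. Its first inequality is the standard estimate for the stochastic correction \cite{CSY}, which is also used in \cite{ZL}.

\begin{lem}\label{lem:bias}
Let $e_{i,k}:=z_{i,k}-g_i(x_{i,k})$, $E_k:=\sum_i\E\|e_{i,k}\|^2$, $q_k:=\E[\bar H_k\mid\F_k]-\nabla h(s_k)$ and $\lambda:=C_gL_f^2/n$. Then
\begin{align}
E_{k+1}&\le(1-\beta_k)E_k+2nV_g\beta_k^2+2nC_g\delta_k^2,\label{inner}\\
\E\|q_k\|^2&\le2\lambda E_k+2L^2\delta_k^2.\label{bias}
\end{align}
\end{lem}
\begin{proof}
With $N_{i,k}(x):=G_i(x;\phi'_{i,k+1})-g_i(x)$, recursion (\ref{z}) becomes
\begin{equation}\label{e}
e_{i,k+1}=(1-\beta_k)e_{i,k}+\beta_kN_{i,k}(x_{i,k})+\big[N_{i,k}(x_{i,k+1})-N_{i,k}(x_{i,k})\big].
\end{equation}
The sample $\phi'_{i,k+1}$ is independent of $(e_{i,k},x_{i,k},x_{i,k+1})$. The last two terms are therefore conditionally centered, and orthogonal to the first. Their second moments are at most $V_g\beta_k^2$ and $C_g\delta_k^2$, by Assumption \ref{ass1}(d), (\ref{basic}) and (\ref{close}). Summing over $i$ and using $(1-\beta_k)^2\le1-\beta_k$ gives (\ref{inner}).

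By Assumption \ref{ass1}(b),
\begin{equation}\label{q}
q_k=\frac1n\sum_{j}\nabla g_j(x_{j,k})\big[\nabla f_j(z_{j,k})-\nabla f_j(g_j(x_{j,k}))\big]+\frac1n\sum_j\big[\nabla h_j(x_{j,k})-\nabla h_j(s_k)\big].
\end{equation}
By Jensen's inequality, the two averages have second moments at most $\lambda E_k$ and $L^2\delta_k^2$. This gives (\ref{bias}).
\end{proof}

The main theorem now follows from the usual argument for stochastic gradient descent \cite{GL}.

\begin{thm}\label{thm:main}
Let $K\ge1$, $\alpha_k=a/\sqrt K$ and $\beta_k=\alpha_kC_gL_f^2/n$, where $0<a<n/(C_gL_f^2)$. Suppose that Assumptions \ref{ass1}--\ref{ass2} hold and $\Delta:=\E h(\bar x_1)-\inf h<\infty$. Then, for every $i\in\mathcal V$,
\begin{equation}\label{main}
\frac1K\sum_{k=1}^K\E\|\nabla h(x_{i,k})\|^2\le\frac{4(\Delta/\theta+E_1)+2a^2(\theta LM^2+4n\lambda^2V_g)+8nC_gU}{a\sqrt K}+\frac{6L^2U}{K},
\end{equation}
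where $U:=2c_1^2(R^2+a^2M^2)/(1-\rho)^2$.
\end{thm}
\begin{proof}
Write $\alpha=a/\sqrt K$, so that $\beta_k=\lambda\alpha<1$. We have $\delta_k\le c_1(\rho^kR+M\alpha/(1-\rho))$, and hence $\sum_{k\le K}\delta_k^2\le U$. Summing (\ref{inner}) gives
\begin{equation}\label{sumE}
\lambda\alpha\sum_{k=1}^KE_k\le E_1+2nV_g\lambda^2a^2+2nC_gU.
\end{equation}
The stepsize is constant, so $s_{k+1}=s_k-\theta\alpha\bar H_k$. Since $h$ is $L$-smooth and $s_k$ is $\F_k$-measurable,
\begin{align*}
\E h(s_{k+1})&\le\E h(s_k)-\theta\alpha\,\E\langle\nabla h(s_k),\nabla h(s_k)+q_k\rangle+\tfrac12L\theta^2\alpha^2M^2\\
&\le\E h(s_k)-\tfrac12\theta\alpha\,\E\|\nabla h(s_k)\|^2+\tfrac12\theta\alpha\,\E\|q_k\|^2+\tfrac12L\theta^2\alpha^2M^2.
\end{align*}
Sum over $k$ and insert (\ref{bias}) and (\ref{sumE}):
\[
\sum_{k=1}^K\E\|\nabla h(s_k)\|^2\le\frac{2(\Delta/\theta+E_1)+a^2(\theta LM^2+4n\lambda^2V_g)+4nC_gU}{\alpha}+2L^2U.
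\]
Now use $\E\|\nabla h(x_{i,k})\|^2\le2\E\|\nabla h(s_k)\|^2+2L^2\delta_k^2$ and divide by $K$.
\end{proof}

Each agent draws a fixed number of samples per iteration, so $\cO(\epsilon^{-2})$ samples make the left side of (\ref{main}) at most $\epsilon$. For comparison, the bound printed in \cite[Theorem 1]{ZL} has the form
\begin{equation}\label{printed}
\frac{8(\E h(\bar x_1)+E_1)/a+8aU_4}{\sqrt K}+\frac{U_5a^2}{K},
\end{equation}
where $U_4,U_5$ are built from constants that are only asserted to exist and may be enlarged. If these constants may depend on the problem, on $a$ and on the initial values, then (\ref{main}) implies (\ref{printed}) for every network. If they must be independent of the starting point, then (\ref{printed}) is false for small $\theta$, and (\ref{main}) supplies the missing factor $1/\theta$. On either reading, a lower bound on $h$ cannot be omitted. The Appendix proves both negative claims. The proof in \cite{ZL} tacitly takes $h\ge0$ and $\theta=1$, and its estimate (25) at $k=1$ presupposes $R=\cO(a)$. In that setting (\ref{main}) has exactly the form (\ref{printed}), with leading coefficient $4$ instead of $8$.

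We turn to the strongly convex rates. Global strong convexity, assumed in \cite[Theorems 2 and 3]{ZL}, is incompatible with the bound $\|\nabla h\|\le M$ that Assumption \ref{ass1} implies. To avoid relying on this conflict, we assume only that, for some $x^*$ and $\mu>0$,
\begin{equation}\label{sc}
\nabla h(x^*)=0,\qquad\langle\nabla h(\bar x_k),\bar x_k-x^*\rangle\ge\mu\|\bar x_k-x^*\|^2\quad\text{a.s. for all }k.
\end{equation}
This holds whenever $h$ is $\mu$-strongly convex on a convex set containing a minimizer $x^*$ of $h$ and all the $\bar x_k$. The next statement therefore includes \cite[Theorem 2]{ZL}.

\begin{thm}\label{thm:sc}
Let $\alpha_k=a/(k+b)^\nu$ and $\beta_k=\beta\alpha_k\le1$, where $a,\beta>0$ and $b\ge0$. Suppose that either $\nu\in(1/2,1)$, or $\nu=1$ and $a\min\{\theta\mu,\beta\}>1$. Under Assumptions \ref{ass1}--\ref{ass2} and (\ref{sc}), the quantities
\[
E_k,\qquad\E\|s_k-x^*\|^2,\qquad\E\|\bar x_k-x^*\|^2,\qquad\E\|x_{i,k}-x^*\|^2
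\]
are all $\cO(\alpha_k)$.
\end{thm}
\begin{proof}
For $t\le k$ we have $\alpha_t\le(1+k-t)\alpha_k$, so $\delta_k=\cO(\alpha_k)$. Also $0\le\alpha_k-\alpha_{k+1}\le(\nu/a)(k+b)^{\nu-1}\alpha_k^2$, so $\normm{r_k}=\cO(\alpha_k^2)$.

We use the following form of Chung's lemma \cite{Chung}. If $D_k\ge0$ and $D_{k+1}\le(1-\sigma\alpha_k)D_k+C\alpha_k^2$, where $\sigma>0$, and $\sigma a>1$ when $\nu=1$, then $D_k=\cO(\alpha_k)$. Indeed, there is $\sigma'<\sigma$ such that $\alpha_{k+1}\ge\alpha_k-\sigma'\alpha_k^2$ and $\sigma\alpha_k\le1$ for all large $k$. From then on, the bound $D_k\le C'\alpha_k$ passes from $k$ to $k+1$ whenever $C'\ge C/(\sigma-\sigma')$.

Applied to (\ref{inner}), this gives $E_k=\cO(\alpha_k)$, and so $\normm{q_k}=\cO(\sqrt{\alpha_k})$. Now take $D_k:=\E\|s_k-x^*\|^2$. Replacing $\bar x_k$ by $s_k$ changes the difference of the two sides of the inequality in (\ref{sc}) by at most
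\[
(L+\mu)\|s_k-\bar x_k\|\big(\|s_k-x^*\|+\|\bar x_k-x^*\|\big).
\]
As $\normm{s_k-\bar x_k}\le\delta_k$, it follows that $\E\langle\nabla h(s_k),s_k-x^*\rangle\ge\mu D_k-\cO(\alpha_k\sqrt{D_k}+\alpha_k^2)$. Subtract $x^*$ from (\ref{sgd}), square, and apply the Cauchy--Schwarz and Young inequalities:
\[
D_{k+1}\le(1-2\theta\mu\alpha_k)D_k+\cO(\alpha_k^{3/2})\sqrt{D_k}+\cO(\alpha_k^2)\le(1-\theta\mu\alpha_k)D_k+\cO(\alpha_k^2).
\]
Hence $D_k=\cO(\alpha_k)$. The remaining two bounds follow from (\ref{close}).
\end{proof}

The last result is a central limit theorem of Polyak--Juditsky type \cite{PJ}. We use the well-known approach through summation by parts; see, for example, \cite{Fort}.

\begin{thm}\label{thm:clt}
In the setting of Theorem \ref{thm:sc}, let $\nu<1$, and let $\gamma\in(0,1]$ satisfy $\sum_k\alpha_k^{(1+\gamma)/2}/\sqrt k<\infty$. Suppose that there are a constant $C$, an invertible matrix $\bH_*$ and matrices $\bT_j$ such that, for all $j,x,y$:
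\begin{itemize}
\item[(a)] $\|n\nabla h(x)-\bH_*(x-x^*)\|\le C\|x-x^*\|^{1+\gamma}$;
\item[(b)] $\|\nabla f_j(y)-\nabla f_j(g_j(x^*))-\bT_j(y-g_j(x^*))\|\le C\|y-g_j(x^*)\|^{1+\gamma}$;
\item[(c)] $\bT_j(G_j(x;\phi_j)-g_j(x))$ does not depend on $x$.
\end{itemize}
Let $\hat e_k:=\sum_j\nabla g_j(x^*)\bT_je_{j,k}$. Let $\bS_1$ and $\bS_2$ be the covariance matrices of
\[
\xi_k:=\sum_j\nabla G_j(x^*;\phi_{j,k})\nabla F_j(g_j(x^*);\zeta_{j,k})\quad\text{and}\quad\eta_k:=\sum_j\nabla g_j(x^*)\bT_jN_{j,k}(x^*).
\]
Then, for every $i\in\mathcal V$,
\[
\frac1{\sqrt k}\sum_{t=1}^k\begin{pmatrix}x_{i,t}-x^*\\ \hat e_t/n\end{pmatrix}\xrightarrow{d}
N\left(0,\begin{pmatrix}\bH_*^{-1}(\bS_1+\bS_2)(\bH_*^{-1})^\intercal&-\frac1n\bH_*^{-1}\bS_2\\[2pt]-\frac1n\bS_2(\bH_*^{-1})^\intercal&\frac1{n^2}\bS_2\end{pmatrix}\right).
\]
\end{thm}
\begin{proof}
Write $X_k\simeq Y_k$ if $k^{-1/2}\sum_{t\le k}(X_t-Y_t)\to0$ in probability. We have $X_k\simeq0$ in each of three cases.
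\begin{itemize}
\item[(i)] $\E\|X_k\|=\cO(\alpha_k^{(1+\gamma)/2})$. This follows from Kronecker's lemma.
\item[(ii)] The $X_k$ are martingale differences with $\normm{X_k}\to0$. This follows from orthogonality.
\item[(iii)] $X_k=(Z_k-Z_{k+1})/\alpha_k$ with $\normm{Z_k}=\cO(\sqrt{\alpha_k})$. Here
\[
\sum_{t=1}^kX_t=\frac{Z_1}{\alpha_1}-\frac{Z_{k+1}}{\alpha_k}+\sum_{t=2}^k\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)Z_t
\]
has norm $\cO(k^{\nu/2})=o(\sqrt k)$.
\end{itemize}
By Theorem \ref{thm:sc}, the vectors $e_{j,k}$, $s_k-x^*$, $x_{j,k}-x^*$ and $z_{j,k}-g_j(x^*)$ all have norm $\normm{\cdot}$ of order $\cO(\sqrt{\alpha_k})$.

By (\ref{e}) and (c), $\hat e_k-\eta_k=(\hat e_k-\hat e_{k+1})/(\beta\alpha_k)$. By (\ref{sgd}), $\theta\bar H_k=(s_k-s_{k+1})/\alpha_k+r_k/\alpha_k$. Cases (iii) and (i) give
\begin{equation}\label{clt1}
\hat e_k\simeq\eta_k,\qquad\bar H_k\simeq0.
\end{equation}
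Next, $\E[\xi_k\mid\F_k]=n\nabla h(x^*)=0$, and Assumption \ref{ass1}(a),(c) gives
\[
\normm{n\bar H_k-\xi_k}\le\sum_j\Big(L_g\sqrt{C_f}\,\normm{x_{j,k}-x^*}+L_f\sqrt{C_g}\,\normm{z_{j,k}-g_j(x^*)}\Big)\to0.
\]
Apply (ii) to $n\bar H_k-\xi_k$ minus its conditional mean to get
\begin{equation}\label{clt2}
n\bar H_k\simeq\xi_k+n\nabla h(s_k)+nq_k.
\end{equation}
By (a), (\ref{close}) and (i), $n\nabla h(s_k)\simeq\bH_*(x_{i,k}-x^*)$. In (\ref{q}), dropping the second average and replacing $\nabla g_j(x_{j,k})$ by $\nabla g_j(x^*)$ costs $\cO(\alpha_k)$ in expected norm. Applying (b) at $z_{j,k}$ and at $g_j(x_{j,k})$ then gives $nq_k\simeq\hat e_k$, again by (i). With (\ref{clt1}) and (\ref{clt2}) we obtain
\[
x_{i,k}-x^*\simeq-\bH_*^{-1}(\xi_k+\eta_k),\qquad\hat e_k\simeq\eta_k.
\]
The pairs $(\xi_k,\eta_k)$ are i.i.d., centered and square integrable, and $\xi_k$ is independent of $\eta_k$. The classical central limit theorem and Slutsky's theorem give the result.
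\end{proof}

Theorem \ref{thm:clt} includes \cite[Theorem 3]{ZL}, where the sum over $j$ in $\bS_1$ appears in the proof but is omitted from the statement. Strong convexity makes $\bH_*$ invertible there. Also, the expansion (b) is required there around every point, with the same $\bT_j$. This makes $\nabla f_j$ affine and, since it is bounded, forces $\bT_j=0$, so (c) holds. Our conditions also allow nonlinear $f_j$ with additive inner noise, for which $\bS_2$ need not vanish. Without (c), the bracket in (\ref{e}) divided by $\beta_k$ can be of order one, and we make no claim about the limiting covariance.

\begin{thebibliography}{99}
\bibitem{CSY} T. Chen, Y. Sun, and W. Yin, \emph{Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization}, IEEE Trans. Signal Process., 69 (2021).
\bibitem{Chung} K. L. Chung, \emph{On a stochastic approximation method}, Ann. Math. Statist., 25 (1954).
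\bibitem{Fort} G. Fort, \emph{Central limit theorems for stochastic approximation with controlled Markov chain dynamics}, arXiv:1309.3116, 2013.
\bibitem{GH} H. Gao and H. Huang, \emph{Fast training method for stochastic compositional optimization problems}, Advances in Neural Information Processing Systems, 34 (2021).
\bibitem{GL} S. Ghadimi and G. Lan, \emph{Stochastic first- and zeroth-order methods for nonconvex stochastic programming}, SIAM J. Optim., 23 (2013).
\bibitem{GRW} S. Ghadimi, A. Ruszczy\'nski, and M. Wang, \emph{A single timescale stochastic approximation method for nested stochastic optimization}, SIAM J. Optim., 30 (2020).
\bibitem{LLY} L. Liang, G. Luo, and K. Yuan, \emph{On the linear speedup of the push-pull method for decentralized optimization over digraphs}, arXiv:2506.18075, 2025.
\bibitem{PJ} B. T. Polyak and A. B. Juditsky, \emph{Acceleration of stochastic approximation by averaging}, SIAM J. Control Optim., 30 (1992).
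\bibitem{Pu} S. Pu, \emph{A robust gradient tracking method for distributed optimization over directed networks}, arXiv:2003.13980, 2020.
\bibitem{PSXN} S. Pu, W. Shi, J. Xu, and A. Nedi\'c, \emph{Push-pull gradient methods for distributed optimization in networks}, IEEE Trans. Automat. Control, 66 (2021).
\bibitem{WHAY} F. Wang, Y. He, S. Alghunaim, and K. Yuan, \emph{On the limits of stochastic push-pull over time-varying digraphs}, arXiv:2610.32422, 2026.
\bibitem{WFL} M. Wang, E. X. Fang, and H. Liu, \emph{Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions}, Math. Program., 161 (2017).
\bibitem{XK} R. Xin and U. A. Khan, \emph{A linear algorithm for optimization over directed graphs with geometric convergence}, IEEE Control Syst. Lett., 2 (2018).
\bibitem{YP} R. You and S. Pu, \emph{Stochastic push-pull for decentralized nonconvex optimization}, IEEE Trans. Signal Process., 74 (2026).
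\bibitem{ZL} S. Zhao and Y. Liu, \emph{Distributed stochastic compositional optimization problems over directed networks}, arXiv:2203.11074. All numbering and comments refer to the version of March 2022.
\end{thebibliography}

\section*{Appendix}
Both examples are deterministic. Take $d=p=1$, $n=2$, $a=1$ and $G_i(x)=x$, with a common initial value $x_{i,1}=z_{i,1}=x_1$. Then $z_{i,k}=x_{i,k}$ for all $k$, and $R=E_1=0$. In both examples Assumption \ref{ass1} holds with all five constants equal to $1$. For $\tau\in(0,1)$, the matrices
\[
\A=\begin{pmatrix}1-\tau&\tau\\1-\tau&\tau\end{pmatrix},\qquad
\B=\begin{pmatrix}\tau&\tau\\1-\tau&1-\tau\end{pmatrix}
\]
satisfy Assumption \ref{ass2}, with $\theta=4\tau(1-\tau)$. The two agents always hold the same iterate $x_k$.

\medskip
\noindent\textbf{Example 1 (a lower bound on $h$ is needed).} Let $F_i(z)=z$ and $x_1=0$. Then $\nabla h\equiv1$, so the left side of (\ref{main}) equals $1$ for every $K$. No bound tending to zero can hold.

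\medskip
\noindent\textbf{Example 2 (the factor $1/\theta$ is needed).} Let $F_i(z)=z^2/2$ for $|z|\le1$ and $F_i(z)=|z|-1/2$ otherwise, so that $\inf h=0$. Put $\alpha=1/\sqrt K$ and $x_1=1+\alpha+\theta\sqrt K$. As long as the iterates are at least $1$, we have $\bH_k=\one$, and hence $\by_1=\one$ and $\by_k=\bv$ for $k\ge2$. By induction,
\[
x_k=x_1-\alpha-(k-2)\theta\alpha\ge1\qquad(2\le k\le K).
\]
The left side of (\ref{main}) again equals $1$, while $h(x_1)/\sqrt K\to\theta$. Thus a bound $C\,h(\bar x_1)/(a\sqrt K)+\cO(K^{-1/2})$ with constants independent of the starting point requires $C\ge1/\theta$. In particular, (\ref{printed}) cannot hold with such constants when $\theta<1/8$, and the coefficient $4/\theta$ in (\ref{main}) is within a factor $4$ of the best possible for these networks.

\end{document}
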